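# Stability Against Robust Deviations May Require Exponential Depth In Contract Choice Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*

In this paper, we ask how long a chain of counter-objections must be allowed to be, if a contract choice problem is to have an outcome at which every objection is deterred. An objection is deterred if subsequent blocking can leave one of its proponents worse off than he was originally. The least length that suffices is called the depth of the problem. It is known to be at most three for room-mates problems with strict preferences. We show that, for large $n$, the greatest depth of a problem with $n$ agents lies between $2^n/n^2$ and $2^n$. The lower bound holds with strict preferences and one contract per coalition. The upper bound holds however many contracts there are. Our final result is that the depth can grow linearly in $n$ when no contract has more than four parties, or eight if preferences are to be strict.

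## 1. Introduction:

In a contract choice problem, as formulated by Lahiri (2004), agents divide into coalitions and each coalition picks one of finitely many pay-off vectors. The core may be empty. It is then natural to disregard those objections which can themselves be countered, and to ask whether some outcome survives the remaining ones.

Theorem 4 of Lahiri (2004) asserts that a single counter-objection is always enough, in the sense that the weak bargaining set is never empty. Example 2 of that paper shows that a more demanding version can be empty. In fact the theorem itself fails for five room-mates arranged in a cycle (Example 1 below). Our main construction is obtained by slowing this cycle down.

For room-mates there is a remedy, which is to allow chains of counter-objections. Hirata, Kasuya and Tomoeda (2021) call a deviation *robust up to depth $k$* if no sequence of at most $k$ further deviations leaves one of the original deviators worse off than he was before deviating. They prove that a room-mates problem with strict preferences always has a matching from which no deviation is robust up to depth three, whatever the number of agents. This is the earlier result closest to ours, and we adopt its criterion. It requires a chain to inflict an actual loss on an objector, whereas Lahiri's counter-objections need only overturn the objection. All our bounds concern the former requirement.

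For hedonic games, Barberà and Gerber (2003) obtain existence under a related criterion, which puts no limit on the length of a chain. Bargaining sets with a single round of counter-objections are studied by Klijn and Massó (2003) for marriage problems, and by Atay, Mauleon and Vannetelbosch (2021) for room-mates. We know of no earlier lower bound on the depth that grows with the size of the problem.

We show that no constant, and no polynomial in the number of agents, can replace the number three for multi-party contracts. Suppose there are $n$ agents, and $K$ coalitions have a contract that pays all their members a positive amount. Theorem 1 says that depth $K+n<2^n$ always suffices. Theorem 2 gives, for all large $n$, a hedonic problem with strict preferences whose depth exceeds both $K/5$ and $2^n/n^2$. Thus the worst-case depth is $2^{n-O(\log n)}$.

These examples use large coalitions. In the final section we show that four-party contracts, with ties permitted, already force depth at least $n/2-3$ for $n=12,16,20,\dots$. With eight-party contracts a linear lower bound holds for strict preferences. We do not know whether the depth is bounded for three-party contracts.

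## 2. Contract Choice Problems:

Let $X$ be a set of $n$ agents. A contract choice problem (CCP) $G$ assigns to each non-empty $S\subseteq X$ a non-empty finite set $F(S)\subset\mathbb R^S$, with $F(\{a\})=\{0\}$ for all $a\in X$. A *contract* is a pair $(S,x)$ with $\#S\ge2$ and $x\in F(S)$. Its *members* are the agents in $S$. It is *positive* if $x(a)>0$ for all $a\in S$. Two contracts are *disjoint* if they have no common member.

An *outcome* $\mu$ is a set of pairwise disjoint contracts with non-negative pay-offs. An agent who belongs to none of them is *single* and gets $0$. This is Lahiri's notion of an outcome, with the singleton coalitions left unlisted. Let $v_\mu(a)$ denote the pay-off of $a$ at $\mu$. A contract $(S,x)$ *blocks* $\mu$ if $x(a)>v_\mu(a)$ for all $a\in S$. Only positive contracts can block. Let $K(G)$ be the number of coalitions which have a positive contract.

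In our examples we list the positive contracts only. Every other coalition of two or more agents has just one contract, paying $-1$ to each member. Bounds on the number of parties refer to the positive contracts. Such a CCP is *hedonic* if each coalition has only one contract. It is *strict* if no agent gets the same pay-off from two different positive contracts.

In Lahiri (2004), a strong objection against $\mu$ is an outcome $\nu$ together with one of its coalitions $T$, such that all members of $T$ gain and no subset of $T$ blocks $\nu$. A strong counter-objection requires, among other things, a coalition which meets $T$ and blocks $\nu$. The weak bargaining set consists of the Pareto Optimal outcomes at which every strong objection has a strong counter-objection.

**Example 1:** Take agents $a_i$, with $i$ an integer modulo 5. Let the contract $P_i$ pay $2$ to $a_i$ and $1$ to $a_{i+2}$. Then $P_i$ and $P_j$ are disjoint exactly when $j=i\pm1$, and the only contract which blocks $\{P_i,P_{i+1}\}$ is $P_{i+2}$.

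Any outcome $\mu$ is a subset of some $\{P_i,P_{i+1}\}$, and so is blocked by $P_{i+2}$. Let the members of $P_{i+2}$ object with $\nu=\{P_{i+1},P_{i+2}\}$. The only contract which blocks $\nu$ is $P_{i+3}$, and it is disjoint from $P_{i+2}$. Hence this is a strong objection with no strong counter-objection, and the weak bargaining set is empty.

We now state the criterion of Hirata, Kasuya and Tomoeda (2021) for a CCP.

*An objection against $\mu$ is a non-empty set $D$ of pairwise disjoint contracts, each of which blocks $\mu$. It leads to the outcome $\mu*D$, consisting of $D$ and those contracts of $\mu$ which are disjoint from all contracts in $D$.*

Thus abandoned partners become single. We write $\mu*e$ for $\mu*\{e\}$.

*A chain of length $j$ from $\nu_0$ is a sequence $\nu_0,\dots,\nu_j$ in which each later outcome results from an objection against its predecessor. An objection $D$ against $\mu$ is robust up to depth $k$ if, for every chain of length $j\le k$ from $\nu_0=\mu*D$, we have $v_{\nu_j}(a)\ge v_\mu(a)$ for all members $a$ of the contracts in $D$.*

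*Let $B_k(G)$ be the set of outcomes against which no objection is robust up to depth $k$. The depth $\delta(G)$ of $G$ is the least $k\geq 0$ for which $B_k(G)\ne\emptyset$.*

The sets $B_k(G)$ increase with $k$, and $B_0(G)$ is the core. We do not require their elements to be Pareto Optimal. Our lower bounds would of course remain valid if we did.

*An outcome is saturated if every positive contract has a member who is not single.*

*Note: An outcome which is not saturated belongs to no $B_k(G)$. A positive contract among single agents is an objection against it, and these agents can never get less than $0$.*

## 3. The non-emptiness of $B_k(G)$:

We begin with the upper bound, against which our examples are to be measured. The following lemma says that contracts among single agents can be omitted from a chain.

**Lemma 1:** Let $\mu_j=\mu_{j-1}*e_j$ for $j=1,\dots,p$, where $e_j$ blocks $\mu_{j-1}$. Call step $j$ *idle* if all members of $e_j$ are single at $\mu_{j-1}$. Then the contracts of the steps which are not idle, signed in the same order, give a chain from $\mu_0$ which ends at a subset of $\mu_p$.

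**Proof:** Suppose that the first $j-1$ steps have given a chain ending at $\mu'\subseteq\mu_{j-1}$. If step $j$ is idle, then $\mu'\subseteq\mu_{j-1}\subseteq\mu_j$. Otherwise $e_j$ blocks $\mu'$, since $v_{\mu'}\le v_{\mu_{j-1}}$, and $\mu'*e_j\subseteq\mu_j$. The lemma follows by induction. Q.E.D.

**Theorem 1:** Let $G$ be a CCP with $n$ agents. Then $\delta(G)\le K(G)+n<2^n$.

**Proof:** The second inequality holds because $K(G)\le2^n-n-1$. Let $k=K(G)+n$, and suppose that every outcome admits an objection which is robust up to depth $k$.

We sign contracts one at a time, and mark some agents as *protected*. Initially all agents are single and unprotected. At the current outcome $\mu$, apply the first of the following rules that is available.

1. If some positive contract has only single members, sign it.
2. If some blocking contract has only single or protected members, let $S$ be its coalition and choose a protected $a\in S$. Among the contracts of $S$ which block $\mu$, sign one that pays $a$ the most.
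3. Choose an objection $D$ against $\mu$ which is robust up to depth $k$, and sign its contracts in succession. Then protect all their members who were not single at $\mu$.

Under rule 3 each contract still blocks when its turn comes, since the pay-offs of its members have not risen. The result is $\mu*D$. By our supposition the process never stops. Only positive contracts are signed, so an agent is single exactly when his pay-off is $0$. A pay-off can fall only by falling to $0$.

Consider any initial part of the process in which no protected agent becomes single, except possibly at the last step. We claim that at most $k$ contracts are signed in it under rules 2 and 3.

When rule 3 is applied at $\mu$, each contract of $D$ has a member who is neither single at $\mu$ nor protected. These members are distinct, and are protected thereafter. Hence at most $n$ contracts are signed under rule 3.

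Suppose that rule 2 signs $(S,x)$ at $\mu$, with chosen agent $a$, and later signs $(S,y)$ at $\nu$. Each member of $S$ was single or protected at $\mu$, so $v_\nu\ge v_\mu$ on $S$. Hence $(S,y)$ also blocks $\mu$. But $y(a)>v_\nu(a)\ge x(a)$, contrary to the choice of $x$. Thus rule 2 uses each coalition at most once, and the claim follows.

Now suppose that a protected agent $a$ becomes single, and take the first step at which this happens. Let $D$ be the objection, made against $\mu$ say, through which $a$ became protected. Then $v_\mu(a)>0$. Steps under rule 1 are idle. By the claim and Lemma 1, there is a chain of length at most $k$ from $\mu*D$ which leaves $a$ single. This contradicts the robustness of $D$.

Hence no protected agent ever becomes single, and the claim applies to the whole process. From some point on only rule 1 is used. This is impossible, since rule 1 reduces the number of single agents. Q.E.D.

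## 4. Existence of Problems of Exponential Depth:

In Example 1, agent $a_i$ moves from $P_{i-2}$ to $P_i$ in one step. We shall oblige him to climb a long ladder of intermediate contracts instead. A long cycle of objections would not by itself be enough, since a robust objection is needed against *every* outcome. We therefore arrange that every saturated outcome lies on the cycle.

*A path of length $L$ in a set $Y$ is a sequence $S_1,\dots,S_L$ of subsets of $Y$ such that $S_s\cap S_t=\emptyset$ if and only if $|s-t|=1$.*

Exponentially long sequences of this kind are familiar in combinatorics; compare Alles and Poljak (1989). We prove the estimate that we need, without claiming novelty for it.

**Lemma 2:** Let $d\ge2$ and $m=\binom d{\lfloor d/2\rfloor}$, and suppose that $\binom \ell{\lfloor \ell/2\rfloor}\ge2d+5$. Then a set with $d+\ell+2$ elements has a path of length $4m-5$.

**Proof:** Write the set as a disjoint union $Z_1\cup Z_2\cup\{p,q\}$, with $\#Z_1=d$ and $\#Z_2=\ell$. Let $h=\lfloor d/2\rfloor$. The $h$-element subsets of $Z_1$ can be listed without repetition as $U_1,\dots,U_m$, so that $\#(U_t\cup U_{t+1})=h+1$ for all $t<m$. This is the revolving door order (Nijenhuis and Wilf (1978)).

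For distinct $s,t\in\{1,\dots,m-1\}$, draw an arc from $t$ to $s$ if $U_t\cup U_{t+1}$ contains $U_s$ or $U_{s+1}$. At most $2(h+1)\le d+2$ arcs leave any vertex. Hence every subgraph of the underlying graph has a vertex of degree at most $2d+4$, and the graph can be properly coloured with $2d+5$ colours. Use distinct $\lfloor \ell/2\rfloor$-element subsets of $Z_2$ as colours, and let $C_t$ be the colour of $t$. Put

$$W_{2t-1}=U_t\cup C_t,\qquad W_{2t}=U_{t+1}\cup C_t\qquad(1\le t\le m-1).$$

We claim that $W_r\subseteq W_j\cup W_{j+1}$ only if $r\in\{j,j+1\}$. Let $r\in\{2s-1,2s\}$. If $j=2t-1$, the inclusion implies that $C_s=C_t$ and that $U_t\cup U_{t+1}$ contains $U_s$ or $U_{s+1}$. Since the colouring is proper, $s=t$. If $j=2t$, the inclusion implies $W_r\cap Z_1=U_{t+1}$, so that $r\in\{2t,2t+1\}$. This proves the claim.

For $1\le r\le2m-2$ and $1\le j\le2m-3$, let

$$S_{2r-1}=W_r\cup\{p\},\qquad S_{2j}=\big((Z_1\cup Z_2)\setminus(W_j\cup W_{j+1})\big)\cup\{q\}.$$

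Sets whose indices have the same parity meet in $p$ or in $q$. By the claim, $S_{2r-1}$ and $S_{2j}$ are disjoint exactly when $r\in\{j,j+1\}$. Q.E.D.

**Lemma 3:** If $Y$ has a path of length $L\ge4$, then there is a strict hedonic CCP $G$ with $\#Y+175$ agents, such that $K(G)=5L+5$ and $\delta(G)\ge L+2$.

**Proof:** Let $S_1,\dots,S_L$ be the path. Its sets are non-empty, and they are distinct since $L\ge4$. Indices $i,j$ run over $\{0,\dots,4\}$ and are added modulo 5.

*The contracts.* Begin with the agents in $Y$ and five further agents $a_0,\dots,a_4$. There are five contracts $P_i$, with members $a_i$ and $a_{i+2}$. For $1\le t\le L$ there is a contract $R(i,t)$, whose members are $a_i$ and the agents in $S_t$. We call it a *rung of ladder $i$*, and its parity is that of $t$. We also write

$$R(i,0)=P_{i-2},\qquad R(i,L+1)=P_i,$$

but these two are not called rungs. Agent $a_i$ gets $t+1$ from $R(i,t)$, for $0\le t\le L+1$. An agent in $S_t$ gets $5(L-t)+i+1$ from the rung $R(i,t)$. Thus on ladder $i$, agent $a_i$ prefers later rungs and the agents in $Y$ prefer earlier ones.

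Next form the following 85 *groups* of contracts.

a. For each two distinct ladders and each choice of a parity for each of them, take the rungs of these ladders having the chosen parities. This gives 40 groups.

b. For each $i$, each $j\ne i-1$ and each parity, take $P_j$ together with the rungs of ladder $i$ of that parity. Omit $R(i,1)$ if $j=i-2$, and omit $R(i,L)$ if $j=i$. This gives 40 groups.

c. For each $i$, take $\{P_i,P_{i+2}\}$. This gives 5 groups.

For each group introduce two new agents, and make them members of exactly the contracts in that group. If the group is $\{e_1,\dots,e_g\}$, then $e_r$ pays $r$ to one of them and $g+1-r$ to the other. There are now $\#Y+175$ agents and $5L+5$ positive contracts. The problem is strict and hedonic.

Call two distinct contracts *opposed* if they lie in a common group. Opposed contracts are not disjoint. Neither blocks an outcome containing the other, since one of the two agents of the group would lose. From the list of groups we have:

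(i) Rungs of different ladders are opposed. Consecutive rungs of one ladder are not.

(ii) $P_j$ is opposed to the rung $R(i,t)$, except precisely when $j=i-1$, or $(j,t)=(i-2,1)$, or $(j,t)=(i,L)$.

(iii) $P_i$ and $P_j$ are opposed if and only if $j=i\pm2$.

*The saturated outcomes.* For $0\le t\le L+1$ let

$$\mu(i,t)=\{R(i,t),P_{i-1}\}.$$

Observe that $\mu(i,L+1)=\mu(i+1,0)$. The two contracts in $\mu(i,t)$ are not opposed and share none of the original agents, so they are disjoint. By (i)–(iii), any other two positive contracts are opposed or share some $a_i$.

No three positive contracts are pairwise disjoint, because a rung is disjoint from only one of the others, and each $P_j$ uses two of the five agents $a_i$. Every positive contract belongs to some $\mu(i,t)$. Hence the saturated outcomes are exactly the $\mu(i,t)$ with $0\le t\le L$.

*The objections.* Let $0\le t\le L$. By (i) and (ii), $a_i$ is the only common member of $R(i,t)$ and $R(i,t+1)$. The latter contract is disjoint from $P_{i-1}$. Thus all its members except $a_i$ are single at $\mu(i,t)$. It therefore blocks $\mu(i,t)$, and it leads to $\mu(i,t+1)$. We show that no other contract blocks $\mu(i,t)$.

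Suppose $t\ge1$. A blocking contract is different from $P_{i-1}$ and is not opposed to $R(i,t)$. By (i) and (ii), it is $R(i,s)$ for some $0\le s\le L+1$. Since $a_i$ gains, $s>t$. If $t+2\le s\le L$, an agent in $S_s\cap S_t$ loses. If $s=L+1$ and $t<L$, the contract is opposed to $R(i,t)$. Hence $s=t+1$.

Suppose $t=0$, so that the outcome is $\{P_{i-2},P_{i-1}\}$. By (iii), each of the other three contracts $P_j$ is opposed to one of these two. By (ii), the only rungs opposed to neither are $R(i,1)$ and $R(i-1,L)$. The second does not block, since $a_{i-1}$ prefers $P_{i-1}$.

*Robustness.* Consider the objection $\{R(i,t+1)\}$ against $\mu(i,t)$. Its only member who has anything to lose is $a_i$. We have shown that every chain from $\mu(i,t+1)$ follows the sequence

$$\mu(i,t+1),\ \dots,\ \mu(i,L+1)=\mu(i+1,0),\ \mu(i+1,1),\ \dots,\ \mu(i+1,L+1).$$

This sequence has at least $L+1$ steps. Along it $a_i$ climbs to $P_i$ and stays there. Hence the objection is robust up to depth $L+1$. Together with the Note in Section 2, this gives $B_{L+1}(G)=\emptyset$. Q.E.D.

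**Theorem 2:** For every sufficiently large $n$ there is a strict hedonic CCP $G$ with $n$ agents, such that

$$\delta(G)>\frac{K(G)}5\ge\frac{2^n}{n^2}.$$

**Proof:** Let $\ell$ be the least integer with $\binom \ell{\lfloor \ell/2\rfloor}\ge2n+5$. Since $\binom \ell{\lfloor \ell/2\rfloor}\ge2^\ell/(\ell+1)$, we have $2^\ell=O(n\log n)$. Let $d=n-\ell-177$. Lemmas 2 and 3 give a strict hedonic CCP with $n$ agents and $\delta(G)>L+1=K(G)/5$, where $L=4\binom d{\lfloor d/2\rfloor}-5$. By Stirling's formula,

$$L=\Omega\!\left(\frac{2^d}{\sqrt d}\right)=\Omega\!\left(\frac{2^n}{n^{3/2}\log n}\right).$$

This exceeds $2^n/n^2$ for large $n$. Q.E.D.

On these problems the bound $K(G)+n$ of Theorem 1 is within a factor $5+o(1)$ of the true depth.

## 5. Unbounded Depth with Small Coalitions:

If positive contracts have at most $r$ members, with $r$ fixed, then Theorem 1 gives $\delta(G)=O(n^r)$. One might hope for a bound that depends on $r$ alone. The next theorem rules this out for every $r\ge4$. Its construction uses a shortage of assistants to ensure that a ring of teams has a vacancy, which can only travel around the ring one position at a time.

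**Theorem 3:** Let $N\ge3$.

(a) There is a CCP $G$ with $4N$ agents, whose positive contracts have at most four members, such that $\delta(G)\ge2N-3$.

(b) There is a strict hedonic CCP $G'$ with $9N$ agents, whose positive contracts have at most eight members, such that $\delta(G')\ge2N-3$.

**Proof:** (a) For each position $i$ modulo $N$, take a set $A_i$ of two agents and one more agent $z_i$. Take also $N-1$ *assistants* and one *broker*. The positive contracts are of two kinds.

- A *team at $i$* consists of one agent from $A_{i+1}$, one agent from $A_i$, the agent $z_i$ and one assistant, chosen in any way. It pays $3$ to the agent from $A_{i+1}$ and $1$ to each of the others.
- A *transfer at $i$* consists of both agents of $A_i$ and the broker. It pays $2$ to one agent of $A_i$, called its *leader*, $3$ to the other, and $1$ to the broker. Either agent may be the leader.

An outcome has at most one team at each position, at most $N-1$ teams in all, and at most one transfer. Say that it is of *type $U_i$* if it has no transfer and has teams at exactly the positions other than $i-1$. Say that it is of *type $V_i$* if it has a transfer at $i$ and has teams at exactly the positions other than $i-1$ and $i$.

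*Every saturated outcome is of one of these types.* Suppose there is no team at $j$ and no transfer at $j$ or $j+1$. Then $z_j$ is single, and so are at least one agent of $A_j$ and at least one agent of $A_{j+1}$. In a saturated outcome, therefore, no such $j$ exists if an assistant is single.

If there is no transfer, then some position has no team, and so all $N-1$ assistants are employed. The type is $U_i$ for some $i$. If there is a transfer at $i$, then there are no teams at $i-1$ and $i$, and so an assistant is single. Every other position then has a team, and the type is $V_i$.

*Objections at type $U_i$.* No team blocks, since every assistant already gets $1$. No transfer at $j\ne i$ blocks, since an agent of $A_j$ gets $3$ from the team at $j-1$. One agent of $A_i$ gets $1$ from the team at $i$, while the other agent of $A_i$ and the broker are single. Hence the objections are the two transfers at $i$, each taken alone. Either one dissolves only the team at $i$, and leads to type $V_i$.

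*Objections at type $V_i$.* No transfer blocks, since the broker already gets $1$. A team at $j$ can block only if $z_j$ is single, that is, if $j\in\{i-1,i\}$. A team at $i$ offers only $1$ to an agent of $A_i$, and does not block. A team at $i-1$ blocks exactly when its member from $A_i$ is the leader of the transfer and its other three members are single. Such a team exists. Hence an objection consists of one such team. It dissolves only the transfer, raises the pay-off of the leader to $3$, and leads to type $U_{i+1}$.

*Robustness.* Every chain from a saturated outcome thus runs through the types in the cyclic order

$$\dots,\ U_i,\ V_i,\ U_{i+1},\ V_{i+1},\ \dots$$

A team at $i-1$ is dissolved only on passing from $U_{i-1}$ to $V_{i-1}$. It takes $2N-4$ steps to get from $U_{i+1}$ to $U_{i-1}$.

At type $V_i$, the only objector who is not single is the leader. He joins a team at $i-1$ and keeps the pay-off $3$ for at least $2N-4$ further steps.

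At type $U_i$, choose the transfer whose leader is the agent of $A_i$ who currently gets $1$. He is the only objector who is not single. He gets $2$, then $3$ at the next step, and keeps $3$ for at least $2N-4$ more steps.

In both cases the objection is robust up to depth $2N-4$. By the Note in Section 2, $B_{2N-4}(G)=\emptyset$.

(b) Number the positive contracts of $G$ as $e_1,\dots,e_m$. Replace each agent by two twins, both of whom belong to all his positive contracts. If $e_j$ paid him $w$, let it pay $w+j/(3m)$ to the first twin and $w-j/(3m)$ to the second. For each $i$, add to one of the two transfers at $i$ a new agent, who gets $1$ from it and belongs to no other positive contract. The resulting problem $G'$ is strict and hedonic, has $9N$ agents, and has at most eight members in each positive contract.

Disjointness of contracts is unchanged, so the outcomes of $G'$ correspond to those of $G$. If an agent gained or lost in moving between two contracts, or between a contract and being single, then both his twins do likewise. If he was indifferent between two distinct contracts, then one twin loses. The added agents are single unless their contract is already in force, so they affect neither blocking nor robustness. Hence the objections and chains of $G'$ correspond to those of $G$.

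In the objections used in (a), including those against unsaturated outcomes, each objector either was single or remains strictly better off for $2N-4$ steps. They are therefore robust up to depth $2N-4$ in $G'$ as well. Q.E.D.
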